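\documentclass[twoside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\NN{{\mathbb N}}
\def\ZZ{{\mathbb Z}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\Z{{\mathcal Z}}
\def\G{{\mathcal G}}
\def\R{{\mathcal R}}
\def\tr{\mathop{\rm tr}}
\def\ip#1#2{\langle #1,#2\rangle}

\begin{document}
\title{Optimal bag sizes for distribution regression with kernels of finite smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In many learning problems, each input is a probability distribution that is seen only through a bag of $N$ samples, and one has to decide how large the bags must be. In this paper, we determine the minimax risk of learning from $n$ such bags, up to constant factors, for the Laplace, Mat\'ern and other radial kernels on mean embeddings. Our results cover well-specified targets of every smoothness, and a range of misspecified ones. For a kernel of order $\alpha$ and a target of smoothness $c$, the risk contains the term $(N\log n)^{-\alpha\min(c,2)}$. Thus, smoothness beyond $c=2$ does not reduce this term for any algorithm, and the optimal bag size is not monotone in $c$. The upper bound rests on a nearly unbiased encoding of a feature map that need not be differentiable, with estimates that do not depend on any dimension.
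\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A patient may be described by repeated blood tests, and an electoral district by a survey of its residents. In such applications, the label belongs to a probability distribution, while the learner sees only a sample from it, called a bag. The data then have two sizes: the number $n$ of bags and the number $N$ of points in each bag. The purpose of this paper is to find the best accuracy that is possible with given $n$ and $N$.

The standard approach embeds the distributions in a Hilbert space and uses a radial kernel on that space \cite{CS,Szabo}. The difficulty of the problem is measured by the rate $j^{-b}$ at which the eigenvalues of the kernel decay, and by the smoothness $c$ of the target. The target lies in the native space of the kernel if $c\ge1$, and the case $c<1$ is called misspecified. When the distributions themselves are observed, the optimal squared error has the order $n^{-bc/(bc+1)}$ \cite{CDV}. How large must $N$ be in order to retain this rate, and what happens for smaller bags?

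Several sufficient conditions are known. Suppose that the feature map of the kernel is H\"older continuous with exponent $h\le 1$. For $1<c\le2$, Szab\'o, Sriperumbudur, P\'oczos and Gretton \cite{Szabo} proved that bags of size
\begin{equation}\label{eq:old}
n^{\frac{b(c+1)}{h(bc+1)}}
\end{equation}
suffice, up to a logarithmic factor which was removed in \cite{FGZ}. M\"ucke \cite{Mucke} obtained the same exponent for all $c\ge1$, and the exponent $(2b+1)/(h(bc+1))$ for $1-1/b<c<1$. For the Gaussian kernel, Bachoc, B\'ethune, Gonz\'alez-Sanz and Loubes \cite{Bachoc} lowered the exponent in \eqref{eq:old}. We do not know of a published lower bound in this model that involves $N$.

We prove that for a kernel of order $\alpha$, such as the Mat\'ern kernel with smoothness parameter $\alpha$, the minimax risk is of the order
\begin{equation}\label{eq:rate}
E_\alpha(n,N)=n^{-\frac{bc}{bc+1}}+(nN)^{-\frac{c}{1+\max(c,1/b)}}+(nN^2)^{-\frac c2}+(N\log n)^{-\alpha\min(c,2)}.
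\end{equation}
This holds for all $c>1-1/b$ and $N\ge(\log n)^2$, provided that the embedding is not degenerate. For example, for the Laplace kernel ($\alpha=h=1/2$) and $b=c=2$, the size \eqref{eq:old} is $n^{12/5}$, whereas the necessary and sufficient size is $n^{4/5}/\log n$. The last term in \eqref{eq:rate} stops improving at $c=2$. A saturation at this point is familiar as a defect of ridge regression, which other algorithms avoid. Here it is a property of the problem.

The main obstacle is bias. The expectation of a statistic of a bag is a polynomial of degree at most $N$ in the underlying distribution. The feature map, on the other hand, is a function of infinitely many variables which may be nowhere differentiable. We write it as a family of entire functionals of exponential type, estimate each of these by a polynomial, and use a part of the bag to discard those whose estimates would be too noisy.

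Several ingredients have precedents. Functionals of exponential type on sets of distributions are truncated to polynomials in \cite{DMM}, for the purpose of estimating metric entropy. Our feature map is the Hilbert space version of random Fourier features \cite{RR}, and our estimate of an exponential is the Poisson estimator of \cite{Wagner,Beskos}. Unbiased estimates of analytic feature maps from several noisy copies of an input appear in \cite{CSS}, and the minimization of a corrected, non-convex loss over a ball appears in \cite{LW}. The resolution $(N\log n)^{-1/2}$, with lower bounds by moment matching, is known for the estimation of a binomial mixing distribution on an interval \cite{VKVK}.

Section~\ref{sec:basic} describes the model. The results are stated in Section~\ref{sec:main}, first for an abstract encoding and then for radial kernels. Section~\ref{sec:comp} gives the encoding and the estimator explicitly, and Section~\ref{sec:proofs} contains the proofs. The orders of the usual kernels are computed in the appendix.

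\section{Basic concepts}\label{sec:basic}

We fix the notation in Section~\ref{sec:notation}, introduce the kernels in Section~\ref{sec:kernels}, and define the minimax risk in Section~\ref{sec:model}.

\subsection{Notation}\label{sec:notation}
Throughout, $b>1$, $c>0$, $\beta\ge1$ and $R>0$ are fixed, $n\ge2$, and
$$
c_1=\min(c,1),\qquad c_2=\min(c,2),\qquad d=\lceil c/2\rceil .
$$
We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on these parameters and on the objects $\phi,\nu,\alpha$ introduced below. The notation $x\asymp y$ means $x\lesssim y\lesssim x$. The order between self-adjoint operators is denoted by $\preceq$, and $\lambda_j(A)$ is the $j$-th largest eigenvalue of $A$. We write $Pg=\int g\,dP$, and $P^N$ for the $N$-fold product of $P$.

\subsection{Radial kernels on distributions}\label{sec:kernels}
Let $\Z$ be a measurable space and $\PP$ the set of probability measures on it. Let $\phi$ be a measurable map from $\Z$ to the unit ball of a separable real Hilbert space $H$. The mean embedding of $P\in\PP$ is $\mu_P=\int\phi\,dP$. We consider the kernels
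\begin{equation}\label{eq:kernel}
K(P,Q)=\kappa(\|\mu_P-\mu_Q\|),\qquad \kappa(r)=\int_{[0,\infty)}e^{-sr^2}d\nu(s),
\end{equation}
where $\nu$ is a probability measure which is not concentrated at $0$. By Schoenberg's theorem \cite{Schoenberg}, every non-constant, continuous, positive definite radial kernel on an infinite dimensional Hilbert space has this form after normalization. We put $\bar\nu(u)=\nu([u,\infty))$.

\begin{definition}
The kernel $K$ has \textbf{order} $\alpha>0$ if $\bar\nu(u)\asymp u^{-\alpha}$ for $u\ge1$. It has \textbf{order at least} $\alpha$ if $\bar\nu(u)\lesssim u^{-\alpha}$ for $u>0$.
\end{definition}

\begin{definition}
The map $\phi$ is \textbf{rich} if, for every $D\in\NN$, the $D\times D$ identity matrix is a limit of Gram matrices $(\ip{\phi(z_i)}{\phi(z_j)})_{i,j=1}^D$.
\end{definition}

The feature map of any normalized translation invariant kernel on a Euclidean space that vanishes at infinity, such as the Gaussian, is rich: one takes the points far apart.

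\subsection{Two-stage sampling}\label{sec:model}
A \emph{design} is a probability measure $\rho$ on $\PP$. We denote the norm of $L^2(\rho)$ by $\|\cdot\|_\rho$, and write $L_\rho g=\int K(\cdot,Q)g(Q)d\rho(Q)$. This operator is positive and has trace $1$. Since $K(P,P)=1$, we have the standard estimate
\begin{equation}\label{eq:sup}
|L_\rho^{c/2}g|\le\|g\|_\rho\quad\rho\mbox{-almost everywhere, if } c\ge1 .
\end{equation}

\begin{definition}
The class $\mathfrak M$ consists of the laws of pairs $(P,Y)\in\PP\times[-1,1]$ for which the law $\rho$ of $P$ and the function $f(P)=\EE(Y|P)$ satisfy
\begin{align}
&\lambda_j(L_\rho)\le\beta j^{-b},\qquad j\ge1,\label{eq:eig}\\
&f=L_\rho^{c/2}g\quad\mbox{for some $g$ with }\|g\|_\rho\le R.\label{eq:source}
\end{align}
\end{definition}

Let $(P_i,Y_i)$, $i=1,\dots,n$, be independent with a common law in $\mathfrak M$. Given these pairs, let $Z_{i,j}\sim P_i$, $j=1,\dots,N$, be independent. An estimator is a function $\hat f:\PP\to\RR$ computed from the $Y_i$ and the $Z_{i,j}$. As in \cite{Szabo,FGZ,Mucke,Bachoc}, its loss is $\|\hat f-f\|_\rho^2$. The \textbf{minimax risk} is
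$$
\R(n,N)=\inf_{\hat f}\ \sup_{\mathfrak M}\ \EE\|\hat f-f\|_\rho^2 .
$$

\section{Main results}\label{sec:main}

Section~\ref{sec:abstract} reduces the upper bound to the construction of an encoding of bags. Section~\ref{sec:radial} provides such encodings for radial kernels. The minimax risk and the optimal bag size are given in Section~\ref{sec:minimax}.

\subsection{Learning from encoded bags}\label{sec:abstract}

\begin{definition}\label{def:enc}
Let $\G$ be a separable real Hilbert space, and let $\Phi:\PP\to\G$ be measurable with $\ip{\Phi(P)}{\Phi(Q)}=K(P,Q)$. A bounded measurable map $\Psi:\Z^m\to\G$ is an \textbf{$(m,\tau,v)$-encoding} if its mean $\psi(P)=\int\Psi\,dP^m$ satisfies, for all $P,Q\in\PP$,
$$
|\ip{\psi(P)}{\psi(Q)}-K(P,Q)|\le\tau,\qquad \|\psi(P)-\Phi(P)\|^2\le\tau,\qquad \int\|\Psi-\psi(P)\|^2dP^m\le v .
$$
\end{definition}

\begin{theorem}\label{thm:abstract}
Suppose that an $(m,\tau,v)$-encoding exists with $2m\le N$. If $\max(\tau,70n^{-1}\log n)\le\lambda\le1$, then
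\begin{equation}\label{eq:abstract}
\R(n,N)\lesssim\lambda^c+\tau^2+\frac1n\left(\lambda^{-1/b}+\frac v\lambda\right)\left(1+v\lambda^{c_1-1}\right).
\end{equation}
\end{theorem}

\subsection{Encodings for radial kernels}\label{sec:radial}
In the next theorem, the parameter $k$ reduces the bias polynomially at an exponential cost in variance. We will take $k$ to be a small multiple of $\log n$.

\begin{theorem}\label{thm:enc}
Let $K$ have order at least $\alpha$, $t\in\NN$, and $1\le k\le\sqrt t$. There exists a $(5t,\tau,v)$-encoding with
$$
\tau=C(kt)^{-\alpha},\qquad v=C\left(t^{-1}+t^{-\alpha}(e^{2k}+\log t)\right),
$$
where $C$ depends only on $\nu$ and $\alpha$.
\end{theorem}

\subsection{The minimax risk}\label{sec:minimax}
The upper bound requires no further assumption on $\phi$. The lower bounds use the following conditions, both of which hold when $\phi$ is rich.
\begin{itemize}
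\item[(H1)] The set $\phi(\Z)$ is not contained in a line.
\item[(H2)] Either $\phi$ is rich, or $c\ge1$ and there is a design with $j^{-b}\lesssim\lambda_j(L_\rho)\le\beta j^{-b}$ for all $j$.
\end{itemize}
The second alternative in (H2) is the usual hypothesis for the one-stage lower bound \cite{CDV}.

\begin{theorem}\label{thm:main}
Let $c>1-1/b$, and let $E_\alpha$ be as in \eqref{eq:rate}.
\begin{itemize}
\item[(a)] If $K$ has order at least $\alpha$ and $N\ge(\log n)^2$, then $\R(n,N)\lesssim E_\alpha(n,N)$.
\item[(b)] Let $K$ be any kernel of the form \eqref{eq:kernel} and $N\ge1$. Under {\rm(H1)}, there is a constant $C$ such that
\begin{align}
\R(n,N)&\gtrsim \bar\nu\big(CN\log(nN)\big)^{\min(c,2)},\label{eq:low1}\\
\R(n,N)&\gtrsim (nN)^{-\frac c{c+1}}+(nN^2)^{-\frac c2}.\label{eq:low2}
\end{align}
If {\rm(H2)} holds as well, then
\begin{equation}\label{eq:low3}
\R(n,N)\gtrsim n^{-\frac{bc}{bc+1}}+(nN)^{-\frac{bc}{b+1}}.
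\end{equation}
\item[(c)] If $K$ has order $\alpha$, {\rm(H1)} and {\rm(H2)} hold, and $N\ge(\log n)^2$, then $\R(n,N)\asymp E_\alpha(n,N)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:bag}
Let $c>1-1/b$, let $K$ have order $\alpha$, and assume {\rm(H1)} and {\rm(H2)}. Then $\R(n,N_n)=O(n^{-bc/(bc+1)})$ as $n\to\infty$ if and only if $\liminf N_n/N_n^*>0$, where
\begin{equation}\label{eq:bag}
N_n^*=n^{\frac{b-\min(1,bc)}{bc+1}}+\frac1{\log n}\,n^{\frac{b\max(1,c/2)}{\alpha(bc+1)}}.
\end{equation}
\end{corollary}

\begin{rem}
The second exponent in \eqref{eq:bag} decreases in $c$ for $c\le2$ and increases for $c\ge2$. It is the larger of the two for all large $c$, and for every $c$ if $\alpha\le1$. The Gaussian, Cauchy and inverse multiquadric kernels have order at least $\alpha$ for every $\alpha$. For them, parts (a) and (b) show that the last term of \eqref{eq:rate} is absent whenever $N$ exceeds a fixed positive power of $n$.
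\end{rem}

\begin{rem}
Condition \eqref{eq:eig} bounds the eigenvalues only from above, and is equivalent up to constants to the effective dimension condition of \cite{Mucke}. Our lower bounds take advantage of this by using finitely supported designs. We do not determine the risk when $c\le1-1/b$ or $N<(\log n)^2$.
\end{rem}

\section{Computational issues}\label{sec:comp}

\subsection{Generating the encodings}\label{sec:genenc}
Let $(e_j)$ be an orthonormal basis of $H$. Let $s\sim\nu$ and the standard normal variables $\gamma_1,\gamma_2,\dots$ be independent. We define the random function
$$
\omega(z)=\sqrt{2s}\,W(\phi(z)),\qquad W(x)=\sum_j\gamma_j\ip x{e_j},
$$
with $W(x)=0$ where the series diverges. Let $\G$ be the space of complex square integrable functions of $(s,\gamma)$, with the real inner product ${\rm Re}\,\EE_\omega(g_1\overline{g_2})$. Since $W$ is a linear isometry into $L^2$, for each $P$ we have $P\omega=\sqrt{2s}\,W(\mu_P)$ almost surely. Hence
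$$
\Phi(P)=\exp(iP\omega)\quad\mbox{satisfies}\quad\ip{\Phi(P)}{\Phi(Q)}=K(P,Q).
$$
Let $\xi$ be the function $\omega$ clipped to $[-t/2,t/2]$. The encoding in Theorem~\ref{thm:enc} is
\begin{equation}\label{eq:Psi}
\Psi(z_1,\dots,z_{5t})=T\,\Gamma,\qquad T=\sum_{l=0}^{4t}\frac{e^{-t}t^l}{l!}\prod_{j=1}^l\left(1+\frac{i\xi(z_j)}t\right),\qquad \Gamma={\bf 1}\Big\{\sum_{j=4t+1}^{5t}\xi(z_j)^2\le kt^2\Big\}.
\end{equation}
The mean of $T$ is a Taylor polynomial of the entire functional $P\mapsto\exp(iP\xi)$. The factor $\Gamma$ switches off the frequencies $\omega$ at which $T$ has a large variance.

\subsection{Computing the estimator}\label{sec:estimator}
We apply an encoding to two disjoint groups of $m$ points of the $i$-th bag, and obtain $\Psi_i',\Psi_i''\in\G$. Let $B=dR\lambda^{(c_1-1)/2}$ and $\hat w_0=0$. For $l=1,\dots,d$, let $\hat w_l$ be a measurably chosen minimizer of
\begin{equation}\label{eq:erm}
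\frac1n\sum_{i=1}^n\big(Y_i-\ip w{\Psi_i'}\big)\big(Y_i-\ip w{\Psi_i''}\big)+\lambda\|w-\hat w_{l-1}\|^2\quad\mbox{over }\|w\|\le B .
\end{equation}
The estimator $\hat f(P)$ is $\ip{\hat w_d}{\psi(P)}$ clipped to $[-1,1]$.

The minimum is attained in the span of the $2n$ encoded vectors. So, although \eqref{eq:erm} need not be convex, it is the minimization of a quadratic over a ball of dimension at most $2n$, which can be solved globally \cite{MS}. The required inner products are expectations over $\omega$; we do not analyze the cost of approximating them.

\section{Proofs}\label{sec:proofs}

Section~\ref{pf:prelim} collects some auxiliary facts. Theorems~\ref{thm:abstract} and~\ref{thm:enc} are proved in Sections~\ref{pf:abstract} and~\ref{pf:enc}. The upper and lower bounds in Theorem~\ref{thm:main} are proved in Sections~\ref{pf:upper} and~\ref{pf:lower}, and are combined in Section~\ref{pf:end}.

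\subsection{Operator and testing inequalities}\label{pf:prelim}

Part (a) of the first lemma is the Cordes inequality \cite{Cordes}. Part (b) is \cite[Theorem~7.7.1]{Tropp}, extended to Hilbert spaces as in \cite{Minsker}.

\begin{lemma}\label{lem:op}
{\rm(a)} For bounded positive operators and $0\le a\le1$, we have $\|A_1^aA_2^a\|\le\|A_1A_2\|^a$.

{\rm(b)} Let $X_1,\dots,X_n$ be i.i.d., bounded, centered, self-adjoint Hilbert--Schmidt operators with $X_i\preceq I$ and $\EE X_i^2\preceq V$. For $x\ge\sqrt{\|V\|/n}+1/(3n)$, the relation $n^{-1}\sum_iX_i\preceq xI$ fails with probability at most
$$
\frac{4\tr V}{\|V\|}\exp\left(-\frac{nx^2/2}{\|V\|+x/3}\right).
$$
\end{lemma}

In the lower bounds, we take $Y\in\{-1,1\}$, so that a model is a pair $(\rho,f)$ with $|f|\le1$. For a finitely supported design, the law of one labeled bag is
\begin{equation}\label{eq:law}
\mathcal Q(y,\cdot)=\frac12\sum_P\rho(P)\big(1+yf(P)\big)P^N .
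\end{equation}

\begin{lemma}\label{lem:assouad}
Let $(\rho_\varepsilon,f_\varepsilon)$, $\varepsilon\in\{-1,1\}^D$, be models in $\mathfrak M$, and let $\rho_*$ be a measure with $\rho_*\le\rho_\varepsilon$ for all $\varepsilon$. Suppose that $\|f_\varepsilon-f_{\varepsilon'}\|_{\rho_*}^2\ge\Delta\cdot\#\{j:\varepsilon_j\ne\varepsilon_j'\}$. Suppose also that whenever $\varepsilon$ and $\varepsilon'$ differ in one place, the laws of one labeled bag have total variation distance or $\chi^2$-divergence at most $1/(4n)$. Then $\R(n,N)\ge D\Delta/16$.
\end{lemma}

\begin{proof}
In either case, the laws of the whole data are at total variation distance at most $1/2$; in the second case this follows from Pinsker's inequality. If $f_{\hat\varepsilon}$ is the member of the family nearest to $\hat f$ in $L^2(\rho_*)$, then $\|f_{\hat\varepsilon}-f_\varepsilon\|_{\rho_*}\le2\|\hat f-f_\varepsilon\|_{\rho_\varepsilon}$. By Assouad's lemma \cite[Theorem~2.12]{Tsybakov}, for some $\varepsilon$ the expected number of wrong coordinates of $\hat\varepsilon$ is at least $D/4$.
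\end{proof}

For probability vectors $P,Q$, the subadditivity of the squared Hellinger distance gives
\begin{equation}\label{eq:hell}
\sum\frac{(P^N-Q^N)^2}{P^N+Q^N}\le2\sum\big(\sqrt{P^N}-\sqrt{Q^N}\big)^2\le2N\sum\big(\sqrt P-\sqrt Q\big)^2 .
\end{equation}

Next, let $\rho$ have finitely many atoms, with distinct embeddings. The matrix $G$ of the values of $K$ at these atoms is strictly positive definite, and $L_\rho g=G(\rho g)$, where products of vectors are taken componentwise.

\begin{lemma}\label{lem:finite}
{\rm(a)} Suppose that for every $J\ge1$, the mass of $\rho$ outside some set of at most $J$ atoms does not exceed $3^{-b}J^{1-b}$. Then \eqref{eq:eig} holds. In particular, it holds if $\rho$ has at most $2D+1$ atoms and one of them has mass at least $1-6^{-b}D^{1-b}$.

{\rm(b)} We have
$$
\|L_\rho^{-c/2}f\|_\rho^2\le(f^\top G^{-1}f)^c\,\|f\|_\rho^{2-2c}\quad(c\le1),\qquad \|L_\rho^{-c/2}f\|_\rho\le\|L_\rho^{-1}f\|_\rho^{c/2}\,\|f\|_\rho^{1-c/2}\quad(c\le2).
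$$
\end{lemma}

\begin{proof}
The operator $L_\rho$ has the same nonzero eigenvalues as $\sum_P\rho(P)\Phi(P)\otimes\Phi(P)$. This is the sum of an operator of rank at most $J$ and a positive operator of trace at most $3^{-b}J^{1-b}$. Hence $\sum_{j>J}\lambda_j\le3^{-b}J^{1-b}$. For $j\ge2$, the choice $J=\lfloor j/2\rfloor$ gives $\lambda_j\le(3J)^{-b}\le j^{-b}$. Also, $\lambda_1\le1\le\beta$. This proves (a). Part (b) is H\"older's inequality in the eigenbasis, together with the identity $\|L_\rho^{-1/2}f\|_\rho^2=f^\top G^{-1}f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:abstract}}\label{pf:abstract}

We analyze the estimator of Section~\ref{sec:estimator} for a fixed law in $\mathfrak M$. Define $S:\G\to L^2(\rho)$ by $Sw=\ip w{\psi(\cdot)}$, and put
$$
L=L_\rho,\quad L_0=SS^*,\quad \Sigma=S^*S,\quad A=\Sigma+\lambda,\quad U=\lambda(L_0+\lambda)^{-1},\quad \|w\|_A=\|A^{1/2}w\| .
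$$
By Definition~\ref{def:enc}, $\|L-L_0\|\le\tau\le\lambda$ and $\|\psi(P)\|^2\le2$.

\medskip\noindent\emph{Step 1: the bias.} Let $w_0=0$ and $w_l=w_{l-1}+A^{-1}S^*(f-Sw_{l-1})$. Since $A^{-1}S^*=S^*(L_0+\lambda)^{-1}$, we have
\begin{equation}\label{eq:pop}
f-Sw_l=U^lf,\qquad \lambda(w_l-w_{l-1})=S^*(f-Sw_l).
\end{equation}
From $L\preceq L_0+\lambda$ and Lemma~\ref{lem:op}(a), we get $\|(L_0+\lambda)^{-c_1/2}L^{c_1/2}\|\le1$. As $\|L\|\le1$, condition \eqref{eq:source} now gives $\|(L_0+\lambda)^{-1/2}f\|_\rho\le R\lambda^{(c_1-1)/2}$. The left side of this inequality bounds both $\|w_l-w_{l-1}\|$ and $\lambda^{-1/2}\|U^lf\|_\rho$. Therefore,
\begin{equation}\label{eq:wl}
\|w_l\|\le B,\qquad\|f-Sw_l\|_\rho^2\le R^2\lambda^{c_1},\qquad 1\le l\le d .
\end{equation}
Write $c/2=d-1+a$ with $0<a\le1$. We have $\|UL\|\le\|UL_0\|+\tau\le2\lambda$, and so $\|UL^a\|\le\|U^aL^a\|\le(2\lambda)^a$. Splitting one factor $L$ as $L_0+(L-L_0)$, we obtain
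$$
\|U^{l+1}L^{l+a}\|\le\lambda\|U^lL^{l-1+a}\|+\tau,\qquad l\ge1 .
$$
Consequently,
\begin{equation}\label{eq:bias}
\|f-Sw_d\|_\rho\le R(2\lambda^{c/2}+d\tau).
\end{equation}

\medskip\noindent\emph{Step 2: the effective dimension.} Let $J=\lceil\lambda^{-1/b}\rceil$, and let $\Pi$ be the projection on the first $J$ eigenvectors of $\EE\,\Phi(P)\otimes\Phi(P)$. This operator has the same nonzero eigenvalues as $L$. Hence
$$
\sum_{j>J}\lambda_j(\Sigma)\le\EE\|(I-\Pi)\psi(P)\|^2\le2\tau+2\beta\sum_{j>J}j^{-b}\lesssim\lambda^{1-1/b}.
$$
It follows that $\tr(\Sigma A^{-1})\le J+\lambda^{-1}\sum_{j>J}\lambda_j(\Sigma)\lesssim\lambda^{-1/b}$, and
\begin{equation}\label{eq:effdim}
\mathcal D:=\EE\|A^{-1/2}\Psi_1'\|^2\le\tr(\Sigma A^{-1})+v/\lambda\lesssim\lambda^{-1/b}+v/\lambda .
\end{equation}

\medskip\noindent\emph{Step 3: a good event.} Let $\psi_i=\psi(P_i)$, and let $\mathcal E$ be the event that $n^{-1}\sum_i\psi_i\otimes\psi_i+\lambda\succeq A/2$. We use Lemma~\ref{lem:op}(b) with
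$$
x=1/2,\qquad X_i=A^{-1/2}(\Sigma-\psi_i\otimes\psi_i)A^{-1/2},\qquad V=(2/\lambda)(\Sigma A^{-1}+e\otimes e),
$$
where $e$ is any unit vector. Then $2/\lambda\le\|V\|\le4/\lambda$ and $\tr V/\|V\|\le3/\lambda$. So, $\mathcal E$ fails with probability at most $(12/\lambda)e^{-n\lambda/35}\le1/n$.

\medskip\noindent\emph{Step 4: the variance.} Let $u_l=\hat w_l-w_l$, and
$$
\eta_{l,i}=\tfrac12\big(Y_i-\ip{w_l}{\Psi_i''}\big)\Psi_i'+\tfrac12\big(Y_i-\ip{w_l}{\Psi_i'}\big)\Psi_i'',\qquad \eta_l=\frac1n\sum_i(\eta_{l,i}-\EE\eta_{l,i}).
$$
The variables $Y_i,\Psi_i',\Psi_i''$ are independent given $P_i$. Thus \eqref{eq:pop} shows that $\EE\eta_{l,i}=\lambda(w_l-w_{l-1})$. By \eqref{eq:wl}, the point $w_l$ is feasible in \eqref{eq:erm}. Comparing the values of the objective at $\hat w_l$ and $w_l$, we find that
\begin{equation}\label{eq:basic}
\frac1n\sum_i\ip{u_l}{\Psi_i'}\ip{u_l}{\Psi_i''}+\lambda\|u_l\|^2\le2\ip{u_l}{\eta_l}+2\lambda\ip{u_l}{u_{l-1}} .
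\end{equation}
In the Hilbert space $\G\otimes\G$, let
$$
\Xi=\frac1n\sum_i\Big[(A^{-1/2}\Psi_i')\otimes(\Psi_i''-\psi_i)+(A^{-1/2}\psi_i)\otimes(\Psi_i'-\psi_i)\Big].
$$
The first term in \eqref{eq:basic} equals $n^{-1}\sum_i\ip{u_l}{\psi_i}^2+\ip{(A^{1/2}u_l)\otimes u_l}{\Xi}$. Since $\|u_l\|\le2B$, the left side of \eqref{eq:basic} is at least $\frac12\|u_l\|_A^2-2B\|\Xi\|\,\|u_l\|_A$ on $\mathcal E$. On this event, therefore,
\begin{equation}\label{eq:rec}
\|u_l\|_A\le4\big(B\|\Xi\|+\|A^{-1/2}\eta_l\|+\|u_{l-1}\|_A\big).
\end{equation}

The summands of $\Xi$ are independent and centered, so $\EE\|\Xi\|^2\le4v\mathcal D/n$. Given $P_1$, the second moment of $Y_1-\ip{w_l}{\Psi_1''}$ is at most $1+(f-Sw_l)(P_1)^2+vB^2$, and that of $A^{-1/2}\Psi_1'$ is at most $(2+v)/\lambda$. Using conditional independence and \eqref{eq:wl}, we get
$$
n\,\EE\|A^{-1/2}\eta_l\|^2\le\EE\Big[\|A^{-1/2}\Psi_1'\|^2\big(Y_1-\ip{w_l}{\Psi_1''}\big)^2\Big]\le\mathcal D(1+vB^2)+(2+v)R^2\lambda^{c_1-1}.
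$$
We apply \eqref{eq:rec} $d$ times, starting from $u_0=0$, and use \eqref{eq:effdim}. This gives
$$
\EE\big(\|u_d\|_A^2{\bf 1}_{\mathcal E}\big)\lesssim\frac1n\left(\lambda^{-1/b}+\frac v\lambda\right)(1+v\lambda^{c_1-1})+\frac{\lambda^{c_1-1}}n .
$$
The last term is at most $\lambda^c+1/n$, because $n\lambda\ge1$. Finally, $|f|\le1$ implies that $\|\hat f-f\|_\rho\le\min(2,\|u_d\|_A+\|f-Sw_d\|_\rho)$. Together with \eqref{eq:bias} and Step 3, this proves \eqref{eq:abstract}. \qed

\subsection{Proof of Theorem~\ref{thm:enc}}\label{pf:enc}

We use the notation of Section~\ref{sec:genenc}. For any $Q\in\PP$, we have $Q\omega^2=2sV$, where $V=\int W(\phi(z))^2dQ(z)$ is independent of $s$. By Minkowski's inequality, each moment of $V$ is bounded independently of $Q$ and $\phi$. Conditioning on $V$, we obtain
\begin{equation}\label{eq:tail}
{\rm Prob}_\omega(Q\omega^2>u)\lesssim u^{-\alpha},\qquad u>0,\ Q\in\PP .
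\end{equation}

First, we fix $P$ and $\omega$, and let $\EE_Z$ denote the expectation under $P^{5t}$. Put $\theta=P\xi$ and $x=P\xi^2/t$. Then $\EE_ZT=\sum_{l\le4t}e^{-t}(t+i\theta)^l/l!$ and $|t+i\theta|\le9t/8$. Hence
\begin{equation}\label{eq:meanT}
|\EE_ZT-e^{i\theta}|\le e^{-t}2^{-4t}\sum_{l>4t}\frac{(9t/4)^l}{l!}\le e^{5t/4}2^{-4t}\le e^{-t}.
\end{equation}
The weights in $T$ have sum at most $1$, so the Schwarz inequality gives
$$
\EE_Z|T|^2\le\sum_{l\ge0}\frac{e^{-t}t^l}{l!}\left(1+\frac xt\right)^l=e^x .
$$
The variables $y_j=\xi(Z_j)^2/t^2$ lie in $[0,1/4]$, where $e^{-2y}\le1-y$, and have mean $x/t$. By Markov's inequality, $\EE_Z\Gamma\le e^{2k}(1-x/t)^t\le e^{2k-x}$. Since $T$ and $\Gamma$ depend on different points,
\begin{equation}\label{eq:second}
\psi(P)=\EE_ZT\cdot\EE_Z\Gamma,\qquad\EE_Z|\Psi|^2\le\min(e^x,e^{2k}).
\end{equation}
In view of \eqref{eq:meanT}, we have $|\psi(P)|\le2$ and
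\begin{equation}\label{eq:ptbias}
|\psi(P)-\Phi(P)|\le(1-\EE_Z\Gamma)+e^{-t}+\min(2,P|\omega-\xi|).
\end{equation}

Next, we average over $\omega$. If $\Gamma=0$, then $Q\omega^2>kt$ for the empirical measure $Q$ of the last $t$ points. So \eqref{eq:tail} shows that $\EE_\omega(1-\EE_Z\Gamma)\lesssim(kt)^{-\alpha}$. The event $s\ge kt$ also has probability $\lesssim(kt)^{-\alpha}$. If $s<kt\le t^{3/2}$, then for every $z$, with $q=4+6\alpha$,
$$
\EE\big(|\omega(z)-\xi(z)|\ \big|\ s\big)\le(2/t)^{q-1}\EE\big(|\omega(z)|^q\ \big|\ s\big)\lesssim t^{1-q/4}=t^{-3\alpha/2}\le(kt)^{-\alpha}.
$$
Thus, \eqref{eq:ptbias} gives $\delta:=\sup_P\EE_\omega|\psi(P)-\Phi(P)|\lesssim(kt)^{-\alpha}$. As $|\psi|\le2$ and $|\Phi|=1$, the first two conditions of Definition~\ref{def:enc} hold for every $\tau\ge3\delta$.

In particular, $\|\psi(P)\|^2\ge1-\tau$, and \eqref{eq:second} shows that the variance of $\Psi$ is at most
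$$
\tau+\EE_\omega\min(e^x,e^{2k})-1\le\tau+2\int_0^1{\rm Prob}_\omega(x>y)\,dy+e^{2k}{\rm Prob}_\omega(x>1).
$$
By \eqref{eq:tail}, ${\rm Prob}_\omega(x>y)\lesssim\min(1,(ty)^{-\alpha})$. Hence the integral is $\lesssim t^{-1}+t^{-\alpha}(1+\log t)$, and the last term is $\lesssim e^{2k}t^{-\alpha}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}\label{pf:upper}

Since $\R\le1$, we may assume that $n$ is large. Choose an integer $A_0\ge1$ so that the last three terms in \eqref{eq:rate} are at most $1/n$ when $N\ge n^{A_0}$. By discarding points, we may assume that $N\le n^{A_0}$. Let
$$
\vartheta=\max(b,1/c_1),\qquad \Lambda=n^{1/(\vartheta(c+2))},\qquad k=\tfrac13\log\Lambda,\qquad t=\lfloor N/10\rfloor .
$$
For large $n$, we have $1\le k\le(\log n)/6\le\sqrt t$. Theorem~\ref{thm:enc} provides an encoding with
$$
\tau\asymp(N\log n)^{-\alpha},\qquad v\lesssim N^{-1}+\tau k^\alpha(\Lambda^{2/3}+\log N)\lesssim N^{-1}+\Lambda\tau .
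$$
We take
$$
\lambda=\max\left\{\tau,\ n^{-\frac b{bc+1}},\ (nN)^{-\frac1{c+1}},\ (nN)^{-\frac b{b+1}},\ (nN^2)^{-\frac12}\right\},
$$
so that $\lambda^c+\tau^2\lesssim E_\alpha(n,N)$. The condition $c>1-1/b$ means that $b/(bc+1)<1$, so Theorem~\ref{thm:abstract} applies for large $n$. It remains to show that
\begin{equation}\label{eq:need}
\frac1n\left(\lambda^{-1/b}+\frac1{N\lambda}+\Lambda\right)\left(1+\frac{\lambda^{c_1-1}}N+\Lambda\lambda^{c_1}\right)\lesssim\lambda^c .
\end{equation}

If $\lambda\ge\Lambda^{-\vartheta}$, then each bracket is at most $3\Lambda^\vartheta$, and $\Lambda^{2\vartheta}/n=\Lambda^{-c\vartheta}\le\lambda^c$. If $\lambda<\Lambda^{-\vartheta}$, then the last term in each bracket is at most the first, and can be dropped. For $c\le1$, what remains is
$$
\frac{\lambda^{-1/b}}n+\frac1{nN\lambda}+\frac{\lambda^{c-1-1/b}}{nN}+\frac{\lambda^{c-2}}{nN^2},
$$
and each of these terms is at most $\lambda^c$ by the choice of $\lambda$. For $c>1$, the second bracket in \eqref{eq:need} is bounded, and only the first two terms occur. This proves part (a). \qed

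\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}\label{pf:lower}

By (H1), there are points $z_1,z_2,z_3$ with affinely independent images. We identify the plane through these images isometrically with $\CC$, with the barycenter at $0$. There are then $a_1,a_2,a_3\in\CC$ with sum $0$, and $0<r_0\le1$ with $|a_l|r_0\le1/2$, such that
$$
P_\zeta=\frac13\sum_{l=1}^3\big(1+{\rm Re}(a_l\zeta)\big)\delta_{z_l},\quad|\zeta|\le r_0,\qquad\mbox{satisfies}\qquad K(P_\zeta,P_{\zeta'})=\kappa(|\zeta-\zeta'|).
$$
We refer to $P_\zeta$ as the point $\zeta$. Below, $a_0$ denotes a sufficiently small positive constant.

The next lemma says that rapid oscillations along a circle cannot be seen in the bags.

\begin{lemma}\label{lem:hide}
Let $M\ge24\sqrt{N\log(nN)}$ be an integer, and $\zeta_j=r_0e^{2\pi ij/M}$, $j\in\ZZ_M$. Suppose that $\sigma\in\RR^{\ZZ_M}$ satisfies $\sum_j\sigma_je^{2\pi ijk/M}=0$ for all integers $|k|<M/4$. Then
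$$
\Big\|\sum_j\sigma_jP_{\zeta_j}^N\Big\|_{\ell^1}\le\frac{\|\sigma\|_{\ell^1}}{8n}.
$$
\end{lemma}

\begin{proof}
Let $\varphi$ be a function of the bag with $|\varphi|\le1$. Its expectation under $P^N_{r_0e^{i\theta}}$ is a trigonometric polynomial $F(\theta)=\sum_{|k|\le N}\hat F(k)e^{ik\theta}$, and
$$
\Big|\sum_j\sigma_jF(2\pi j/M)\Big|\le\|\sigma\|_{\ell^1}\sum_{|k|\ge M/4}|\hat F(k)| .
$$
The right side vanishes if $M>4N$. Otherwise, let $y=M/(8N)\le1/2$. The three masses of $P_{r_0e^{i\theta}}$ have the form $p_l(\theta)=(1+b_l\cos(\theta+\theta_l))/3$ with $0\le b_l\le1/2$. At $\theta\pm iy$, their sum is still $1$, their real parts are at least $1/14$, and their imaginary parts are at most $y/5$ in absolute value. Since $|p|\le{\rm Re}\,p+({\rm Im}\,p)^2/(2\,{\rm Re}\,p)$,
$$
|F(\theta\pm iy)|\le\Big(\sum_l|p_l(\theta\pm iy)|\Big)^N\le(1+y^2)^N\le e^{Ny^2}.
$$
Shifting the line of integration gives $|\hat F(k)|\le e^{Ny^2-|k|y}$. Therefore,
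\[
\sum_{|k|\ge M/4}|\hat F(k)|\le\frac4ye^{Ny^2-My/4}\le32Ne^{-M^2/(64N)}\le32N(nN)^{-9}\le\frac1{8n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:low1}]
Let
$$
q=\lceil b\rceil,\qquad \ell=\big\lceil24\sqrt{N\log(nN)}\big\rceil,\qquad M=4q(d+1)\ell,\qquad\tau=\bar\nu(M^2/r_0^2).
$$
We will show that $\R\gtrsim\tau^{c_2}$, and may assume that $\tau>0$. Our designs are supported on the center $0$ and the points $\zeta_j$ of Lemma~\ref{lem:hide}. We have $|\zeta_j-\zeta_0|\ge4r_0|j|/M$ for $|j|\le M/2$. So, for $s\ge M^2/r_0^2$, the off-diagonal entries in any row of the matrix $(e^{-s|\zeta-\zeta'|^2})$ on these $M+1$ points have sum at most $1/2$. For other $s$, this matrix is positive semi-definite. Integrating against $\nu$, we get
\begin{equation}\label{eq:Glow}
G\succeq(\tau/2)I .
\end{equation}

Let $\chi(\zeta_j)=(-1)^j$ and $\chi(0)=0$. We call a function on the support \emph{$k$-slow} if its restriction to the circle is a linear combination of the sequences $j\mapsto e^{2\pi ijm/M}$ with $|m|\le kq\ell$. We call it \emph{$k$-fast} if it is $\chi$ times a $k$-slow function. The indices $k$ add under multiplication. If $k\le d+1$, then a $k$-fast function satisfies the hypothesis of Lemma~\ref{lem:hide}, and in particular has sum zero. The matrix $G$ is circulant on the circle, and the center is equidistant from the points $\zeta_j$. Hence, for $k\le d+1$, multiplication by $G$ preserves both the $k$-slow and the $k$-fast functions.

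Let
$$
\Theta(\zeta_j)=\Big|\frac1\ell\sum_{m=0}^{\ell-1}e^{2\pi ijm/M}\Big|^{2q},\qquad\Theta(0)=0 .
$$
This function is $1$-slow, $0\le\Theta\le1=\Theta(\zeta_0)$, and $\Theta(\zeta_j)\le(M/(2\ell|j|))^{2q}\lesssim|j|^{-2q}$ for $1\le|j|\le M/2$. Let $\rho$ equal $\epsilon\Theta$ on the circle, with the remaining mass at the center. By Lemma~\ref{lem:finite}(a), we may fix $\epsilon>0$, independently of $n$ and $N$, so that every design bounded by $2\rho$ satisfies \eqref{eq:eig}. Points of zero mass are omitted when we invert $G$ or $L_\rho$; this preserves \eqref{eq:Glow}.

We will find two models $(\rho_\pm,f_\pm)$ in $\mathfrak M$ such that
\begin{equation}\label{eq:goal}
\rho_\pm\gtrsim\rho,\qquad\|f_+-f_-\|_\rho^2\gtrsim\tau^{c_2},\qquad\rho_+-\rho_-\mbox{ and }f_+\rho_+-f_-\rho_-\mbox{ are $(d+1)$-fast}.
\end{equation}
Each of the last two vectors has $\ell^1$ norm at most $2$. By \eqref{eq:law} and Lemma~\ref{lem:hide}, the laws of one labeled bag are then at total variation distance at most $1/(4n)$. Lemma~\ref{lem:assouad} with $D=1$ completes the proof.

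\medskip\noindent\emph{Case $c\le1$.} Take $\rho_\pm=\rho$ and $f_\pm=\pm a_0\tau^{c/2}\chi\Theta$. By \eqref{eq:Glow}, $f_\pm^\top G^{-1}f_\pm\lesssim a_0^2\tau^{c-1}$. Also, $\epsilon a_0^2\tau^c\le\|f_\pm\|_\rho^2\le a_0^2\tau^c$. So, Lemma~\ref{lem:finite}(b) gives \eqref{eq:source}. The vectors $f_\pm\rho$ are $2$-fast, and \eqref{eq:goal} holds.

\medskip\noindent\emph{Case $1<c\le2$.} The function $g=L_\rho\chi=G(\rho\chi)$ is $1$-fast, and
$$
\|g\|_\rho\ge(\rho\chi)^\top G(\rho\chi)\ge\epsilon^2\tau/2 .
$$
Take $\rho_\pm=\rho$ and $f_\pm=\pm a_0\|g\|_\rho^{c/2-1}g$. Lemma~\ref{lem:finite}(b) shows that $\|L_\rho^{-c/2}f_\pm\|_\rho\le a_0$, and then $|f_\pm|\le a_0$ by \eqref{eq:sup}. Moreover, $\|f_\pm\|_\rho^2=a_0^2\|g\|_\rho^c\gtrsim\tau^c$, and $f_\pm\rho$ is $2$-fast. Thus \eqref{eq:goal} holds.

\medskip\noindent\emph{Case $c>2$.} Here we put the oscillation in the design. Let $\kappa_0=\kappa(2)>0$, so that $\kappa_0\le K\le1$, and let
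$$
\theta=1-\kappa_0^d/2,\qquad\rho_\pm=(1\pm\theta\chi)\rho,\qquad g_0^\pm=1,\qquad g_{k+1}^\pm=G(\rho_\pm g_k^\pm),\qquad f_\pm=a_0g_d^\pm .
$$
The measures $\rho_\pm$ are designs, because $\chi\rho$ has sum zero. We have $\kappa_0^k\le g_k^\pm\le1$. Since $f_\pm=a_0L_{\rho_\pm}^d1$ and $d\ge c/2$, both models belong to $\mathfrak M$.

We claim that $g_k^++g_k^-$ is $k$-slow and $g_k^+-g_k^-$ is $k$-fast for $0\le k\le d$. This is clear for $k=0$. If it holds for $k$, then
\begin{align*}
\rho_+g_k^++\rho_-g_k^-&=\rho\big[(g_k^++g_k^-)+\theta\chi(g_k^+-g_k^-)\big]\quad\mbox{is $(k+1)$-slow},\\
u_k:=\rho_+g_k^+-\rho_-g_k^-&=\rho\big[(g_k^+-g_k^-)+\theta\chi(g_k^++g_k^-)\big]\quad\mbox{is $(k+1)$-fast},
\end{align*}
and multiplication by $G$ gives the claim for $k+1$. In particular, $u_0$ and $u_d$ are $(d+1)$-fast, which is the last requirement in \eqref{eq:goal}.

Finally, $u=u_{d-1}$ satisfies $|u|\le2\rho$ and $u(\zeta_0)\ge\epsilon(\kappa_0^{d-1}-(1-\theta))\ge\epsilon\kappa_0^d/2$. By \eqref{eq:Glow},
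$$
\tau\lesssim u^\top Gu=u^\top(g_d^+-g_d^-)\le2\|g_d^+-g_d^-\|_\rho .
$$
Hence $\|f_+-f_-\|_\rho^2\gtrsim\tau^2$, and \eqref{eq:goal} holds in this case too.
\end{proof}

\begin{proof}[Proof of \eqref{eq:low2}]
For $0<r\le r_0$, let $\rho_p$ have mass $p/2$ at each of the points $\pm r$, and mass $1-p$ at $0$. We use the values $p=p_0$ and $p=p_0/2$, where $p_0=6^{-b}$. Both designs satisfy \eqref{eq:eig}, by Lemma~\ref{lem:finite}(a). The function $e$ with $e(\pm r)=\pm1$ and $e(0)=0$ is an eigenfunction of $L_{\rho_p}$. By the concavity of $x\mapsto1-e^{-4sx}$, its eigenvalue satisfies
$$
\frac p2(1-\kappa(2r))\ge\frac p2(1-\kappa(2))r^2 .
$$
So, with $a=a_0r^c$, the functions $\pm ae$ and $2ae$ satisfy \eqref{eq:source} for both designs, and are bounded by $1/2$.

First compare $(\rho_{p_0},ae)$ with $(\rho_{p_0},-ae)$. By \eqref{eq:law} and \eqref{eq:hell}, the $\chi^2$-divergence for one labeled bag is
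$$
\lesssim a^2\sum\frac{(P_r^N-P_{-r}^N)^2}{P_r^N+P_{-r}^N}\lesssim Nr^{2c+2}.
$$
We take $r^2$ to be a small multiple of $(nN)^{-1/(c+1)}$. Lemma~\ref{lem:assouad} gives $\R\gtrsim r^{2c}\asymp(nN)^{-c/(c+1)}$.

Next compare $(\rho_{p_0},ae)$ with $(\rho_{p_0/2},2ae)$. The product $f\rho$ is the same in both models. Let $x=(r^2/3)\sum_l({\rm Re}\,a_l)^2$. The $\chi^2$-divergence is now
$$
\lesssim\sum\frac{(P_r^N+P_{-r}^N-2P_0^N)^2}{P_0^N}=2(1+x)^N+2(1-x)^N-4\le4(\cosh(Nx)-1).
$$
If $r^2$ is a small multiple of $(nN^2)^{-1/2}$, then the divergence is at most $1/(4n)$, and $\R\gtrsim r^{2c}\asymp(nN^2)^{-c/2}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:low3}]
When $\phi$ is rich, we may argue as if the finitely many points of $\Z$ that we use had exactly orthonormal images. Indeed, the hypothesis of Lemma~\ref{lem:finite}(a), the separations and the divergences do not involve $\phi$. The norm $\|L_\rho^{-c/2}f\|_\rho$ depends continuously on the Gram matrix of the images, and for small $a_0$ it will be at most $R/2$. For $D\in\NN$, we write $p=(6D)^{-b}$.

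\medskip\noindent\emph{The first term.} This is the classical argument. Let
$$
D=\lceil n^{1/(bc+1)}\rceil,\qquad a^2=a_0^2D^{-bc-1},\qquad f_\varepsilon=a\sum_{j=1}^D\varepsilon_je_j ,
$$
with a design $\rho$ and orthonormal functions $e_j\in L^2(\rho)$ chosen as follows. Under the second alternative in (H2), we take the design given there and its first $D$ eigenfunctions. If $\phi$ is rich, we put mass $p$ on each of $\delta_{z_1},\dots,\delta_{z_D}$ and the rest on $\delta_{z_0}$, and let $e_j$ be $p^{-1/2}$ times the indicator of $\delta_{z_j}$. In this case, \eqref{eq:eig} holds by Lemma~\ref{lem:finite}(a), and $G\succeq(1-\kappa(\sqrt2))I$ implies that $L_\rho\succeq(1-\kappa(\sqrt2))pI$.

In both cases, $\|L_\rho^{-c/2}f_\varepsilon\|_\rho^2\lesssim a^2D^{bc+1}=a_0^2$. Also, $|f_\varepsilon|\le1/2$: in the first case by \eqref{eq:sup}, and in the second because $b<bc+1$. For neighboring $\varepsilon$, the $\chi^2$-divergence is $\lesssim a^2\le a_0^2/n$, even if $P$ is observed. Lemma~\ref{lem:assouad} gives $\R\gtrsim Da^2\asymp n^{-bc/(bc+1)}$.

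\medskip\noindent\emph{The second term.} If $bc\ge1$, this follows from \eqref{eq:low2}. Otherwise $c<1$, and so $\phi$ is rich. Let $r=1/(8\sqrt D)$, and
$$
P_{j,\sigma}=\tfrac12\delta_{z_j}+(\tfrac14+\sigma r)\delta_{z_+}+(\tfrac14-\sigma r)\delta_{z_-},\qquad 1\le j\le D,\quad\sigma=\pm1 .
$$
Let $P_*$ have the masses $\frac12,\frac14+r,\frac14-r$ at three further points. With $a^2=a_0^2D^{b-bc-1}\le a_0^2$, define
$$
\rho_\varepsilon(P_{j,\sigma})=\frac p2\left(1+\frac{\sigma\varepsilon_j}2\right),\qquad f_\varepsilon(P_{j,\sigma})=a\left(\sigma-\frac{\varepsilon_j}2\right),\qquad\rho_\varepsilon(P_*)=1-Dp,\qquad f_\varepsilon(P_*)=0 .
$$
Condition \eqref{eq:eig} holds by Lemma~\ref{lem:finite}(a). On the support, $f_\varepsilon(P)=\ip w{\mu_P}$, where
$$
w=\frac a{2r}\big(\phi(z_+)-\phi(z_-)\big)-a\sum_j\varepsilon_j\phi(z_j),\qquad\|w\|^2=33a^2D .
$$
All the embeddings have the same norm $\varsigma\le1$, so that $K(P,Q)=\int e^{-2s\varsigma^2}e^{2s\ip{\mu_P}{\mu_Q}}d\nu(s)$ on the support. We expand the second exponential and keep only the linear term. This shows that $G\succeq\gamma\,(\ip{\mu_P}{\mu_Q})_{P,Q}$ with $\gamma=\int2se^{-2s}d\nu(s)>0$. Hence
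$$
f_\varepsilon^\top G^{-1}f_\varepsilon=\sup_u\,(2u^\top f_\varepsilon-u^\top Gu)\le\|w\|^2/\gamma .
$$
Since $\|f_\varepsilon\|_{\rho_\varepsilon}^2\lesssim a^2Dp$, Lemma~\ref{lem:finite}(b) gives $\|L_{\rho_\varepsilon}^{-c/2}f_\varepsilon\|_{\rho_\varepsilon}^2\lesssim a^2Dp^{1-c}\lesssim a_0^2$. Thus the models belong to $\mathfrak M$.

The product $(f_\varepsilon\rho_\varepsilon)(P_{j,\sigma})=3pa\sigma/8$ does not depend on $\varepsilon$. Changing $\varepsilon_j$ therefore changes \eqref{eq:law} by $\pm(p/4)(P_{j,1}^N-P_{j,-1}^N)$, while the law itself is at least $(p/16)(P_{j,1}^N+P_{j,-1}^N)$. By \eqref{eq:hell}, the $\chi^2$-divergence is $\lesssim pNr^2\lesssim ND^{-b-1}$. We take $D=\lceil C(nN)^{1/(b+1)}\rceil$ with a large constant $C$, and apply Lemma~\ref{lem:assouad} with $\rho_*(P_{j,\sigma})=p/4$ and $\Delta=pa^2/2$. This gives $\R\gtrsim Dpa^2\asymp D^{-bc}\asymp(nN)^{-bc/(b+1)}$.
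\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(c) and Corollary~\ref{cor:bag}}\label{pf:end}

The first three terms of \eqref{eq:rate} are lower bounds by \eqref{eq:low2} and \eqref{eq:low3}. Let $A_0$ be as in Section~\ref{pf:upper}. If $N\le n^{A_0}$, then $\log(nN)\asymp\log n$, and \eqref{eq:low1} gives the fourth term. If $N>n^{A_0}$, the fourth term is dominated by the first. Together with part (a), this proves part (c).

The second, third and fourth terms of \eqref{eq:rate} are $O(n^{-bc/(bc+1)})$ exactly when $N$ is at least a constant multiple of
$$
n^{\frac{b-\min(1,bc)}{bc+1}},\qquad n^{\frac{b-(bc+1)/2}{bc+1}},\qquad\frac1{\log n}\,n^{\frac{b\max(1,c/2)}{\alpha(bc+1)}},
$$
respectively. The middle quantity is at most the first. The lower bounds hold for every $N\ge1$, and $N_n^*/(\log n)^2\to\infty$. This proves the corollary. \qed

\section{Conclusions}

We have found the order of the minimax risk of distribution regression for radial kernels of finite order, and the smallest bag size at which sampling the inputs costs only a constant factor. With finite bags, the roughness of the kernel limits the accuracy however smooth the target is. It remains to treat the ranges $c\le1-1/b$ and $N<(\log n)^2$, and to find an estimator that does not need to know $b$, $c$ and $R$.

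\appendix
\section{Orders of the usual kernels}

The Mat\'ern kernel with smoothness parameter $\alpha>0$ has the representation
$$
\kappa(r)=\frac{2^{1-\alpha}}{\Gamma(\alpha)}r^\alpha\mathcal K_\alpha(r)=\frac1{\Gamma(\alpha)}\int_0^\infty e^{-r^2/(4x)}x^{\alpha-1}e^{-x}dx,
$$
where $\mathcal K_\alpha$ is the modified Bessel function of the second kind. Hence $\bar\nu(u)=\Gamma(\alpha)^{-1}\int_0^{1/(4u)}x^{\alpha-1}e^{-x}dx\asymp u^{-\alpha}$ for $u\ge1$, and the order is $\alpha$. The Laplace kernel $e^{-r}$ is the case $\alpha=1/2$.

For $\kappa(r)=(1+r^\theta)^{-1}$ or $\kappa(r)=\exp(-r^\theta)$, with $0<\theta<2$, we have
$$
\int_0^\infty e^{-xu}\bar\nu(u)\,du=\frac{1-\kappa(\sqrt x)}x\sim x^{\theta/2-1},\qquad x\to0+ .
$$
The Tauberian theorem for monotone densities \cite[Section~XIII.5]{Feller} gives $\bar\nu(u)\sim u^{-\theta/2}/\Gamma(1-\theta/2)$ as $u\to\infty$. These kernels have order $\theta/2$.

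For the Gaussian kernel, $\nu$ is a point mass. For $(1+r^2)^{-a}$, $a>0$, it is a gamma distribution. These kernels have order at least $\alpha$ for every $\alpha$. A change of bandwidth does not affect any of these statements.

\end{document}
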